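# Near-Optimal Planning with Transition Look-Ahead Is Fixed-Parameter Tractable, with Tight Factorial Dependence on the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted planning when the agent sees the outcomes of the next $\ell$ transitions before it acts. Pla et al. (2026) compute a uniformly near-optimal policy in time polynomial in the number of states, the number of actions, the inverse accuracy and the effective horizon. The degree in each of these quantities, however, grows linearly with $\ell$. We remove $\ell$ from all four exponents. Our planner has the same guarantee, and its running time is $(O(\log|\mathcal A|))^{\ell}$ times a polynomial of fixed degree, nearly quadratic in the inverse accuracy. In particular, it runs in time $\ell!\,2^{O(\ell)}$ times a fixed polynomial. We also show that this dependence is essentially optimal: under the randomized Strong Exponential Time Hypothesis, it cannot be lowered to $\ell^{(1-\alpha)\ell}$ for any $\alpha>0$, even at constant accuracy. No approximation scheme is polynomial in $\ell$ as well, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

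## 1 Introduction

In reinforcement learning with transition look-ahead, an agent controls a Markov decision process (MDP) while a rolling forecast tells it where every sequence of $\ell$ actions would lead. The forecast is extended after each step, so a good policy must both use what it sees and anticipate what it is about to see. Deeper forecasts can only increase the optimal value, but they make the policy harder to compute. This paper determines how fast that computational cost grows with $\ell$.

**Related work.** Merlis (2024) studied learning with one step of look-ahead. Pla et al. (2025) proved that exact planning is polynomial for $\ell=1$ and NP-hard for $\ell\ge2$. Merlis (2026) and Lu et al. (2026) study agents that refresh the forecast only between blocks of decisions, which restricts the policy class. The closest work to ours is Pla et al. (2026), whose approximation scheme is, to our knowledge, the best available for rolling look-ahead. They sample
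$$N=\widetilde O\big(\ell|\mathcal S||\mathcal A|\,\varepsilon^{-2}(1-\gamma)^{-4}\big)$$
transition tables and run value iteration on all $N^\ell$ windows formed from them. We use their model, their offline/online division, and their observation that an observed window has been entirely replaced by sampled tables after $\ell$ steps.

Our algorithm rests on multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), and the windows it stores form a sparse grid in the sense of Smolyak (1963). Multilevel estimators reach a nearly quadratic cost for expectations nested a constant number of times (Syed and Wang, 2023; Sun et al., 2026), and our one-step backup is of the same type as theirs. Multilevel methods have also been applied to Bellman equations at a fixed discount factor (Beck et al., 2023; Meunier et al., 2025). Here the number of nestings is of order $(1-\gamma)^{-1}$. Losing a constant factor at each one would give a cost exponential in the effective horizon, as in sparse sampling (Kearns et al., 2002). Our new ingredient is a way to prevent these losses from compounding beyond one window.

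Our lower bound uses the sum-check protocol (Lund et al., 1992), with many Boolean variables packed into one field variable as in Williams (2016). Deriving inapproximability of stochastic optimization from interactive proofs goes back to Condon et al. (1997). Lokshtanov et al. (2018) gave parameterized lower bounds of factorial type for other problems. The obstacle specific to our setting is that the entries of a transition table are independent, so two different states can never read the same random challenge.

**Contribution.** We first prove the lower bounds (Theorem 1). We then give a planner that matches them (Theorem 2). It improves on Pla et al. (2026) at every depth $\ell\ge2$. For fixed $\ell$, and omitting logarithmic factors, the costs are as follows.

| | Preprocessing | One decision |
|---|---|---|
| Pla et al. (2026) | $\dfrac{\lvert\mathcal S\rvert^{\ell+1}\lvert\mathcal A\rvert^{\ell+1}}{\varepsilon^{2\ell}(1-\gamma)^{4\ell+1}}$ | $\dfrac{\lvert\mathcal S\rvert^{\ell+1}\lvert\mathcal A\rvert^{\ell}}{\varepsilon^{2\ell}(1-\gamma)^{4\ell}}$ |
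| Theorem 2 | $\dfrac{\lvert\mathcal S\rvert^{2}\lvert\mathcal A\rvert^{2}}{\varepsilon^{2}(1-\gamma)^{7}}$ | $\dfrac{\lvert\mathcal S\rvert^{2}\lvert\mathcal A\rvert^{2}}{\varepsilon^{2}(1-\gamma)^{4}}$ |

## 2 Setting and objectives

### 2.1 Markov decision processes

Let $\mathcal M=(\mathcal S,\mathcal A,P,r)$ be a finite MDP with rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$, and put $V_{\max}=(1-\gamma)^{-1}$. A *transition table* is an element of $\Omega=\mathcal S^{\mathcal S\times\mathcal A}$. Let $L$ be the law of a table $\Theta$ whose entries $\Theta(s,a)\sim P(\cdot\mid s,a)$ are independent. The process evolves by $S_{t+1}=\Theta_t(S_t,A_t)$, where $\Theta_0,\Theta_1,\ldots$ are i.i.d. with law $L$.

### 2.2 Transition look-ahead

With look-ahead depth $\ell$, the agent knows the window $(\Theta_t,\ldots,\Theta_{t+\ell-1})$ when it chooses $A_t$. The state and the window together form a finite MDP on $\mathcal S\times\Omega^\ell$. We write $V^\pi_\ell(s,c)$ for the discounted value of a policy $\pi$ in this MDP, and $V_\ell^\star$ for the optimal value. As in any finite discounted MDP, allowing history-dependent policies does not change $V_\ell^\star$.

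Put $h=\ell-1$ and write a window as $c=(\theta_0,x)$ with $x=(\theta_1,\ldots,\theta_h)$. The Bellman equations are
$$Q^\star_\ell(s,c,a)=r(s,a)+\gamma\,\mathbb E_{\Theta\sim L}\big[V_\ell^\star(\theta_0(s,a),x,\Theta)\big],\qquad V^\star_\ell(s,c)=\max_aQ^\star_\ell(s,c,a).\tag{1}$$

A *planner* is a randomized algorithm that preprocesses $(\mathcal M,\gamma,\ell)$ into a representation of a policy, and then returns that policy's action at any queried pair $(s,c)$. Its running time is the preprocessing time plus the time of one decision. In upper bounds we count arithmetic operations and draws from rows of $P$, as Pla et al. (2026) do.

## 3 Hardness of near-optimal planning

The lower bound applies even to a weak notion of accuracy. Call a planner *$\varepsilon$-accurate* if, given an initial state $s_0$, its policy satisfies with probability at least $1/2$
$$\mathbb E_{C\sim L^{\otimes\ell}}[V^\pi_\ell(s_0,C)]\ \ge\ \mathbb E_{C\sim L^{\otimes\ell}}[V^\star_\ell(s_0,C)]-\varepsilon V_{\max}.$$
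Let $\mathsf{size}$ be the sum of $\ell$, $(1-\gamma)^{-1}$, and the encoding length of $(\mathcal M,\gamma)$.

The randomized Strong Exponential Time Hypothesis (SETH) asserts that there is no $\alpha>0$ such that, for every $k$, a bounded-error algorithm solves $n$-variable $k$-SAT in time $O(2^{(1-\alpha)n})$.

**Theorem 1 (Lower bounds in the look-ahead depth).** *Fix any $\varepsilon\in(0,1)$.*

*(a) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no $\varepsilon$-accurate planner runs in time $\mathsf{size}^{O(1)}$.*

*(b) Under randomized SETH, there is no $\alpha\in(0,1)$ for which an $\varepsilon$-accurate planner runs in time*
$$(\ell+\log_2|\mathcal A|)^{(1-\alpha)\ell}\;2^{O(\ell)}\;\mathsf{size}^{O(1)}.$$

*Proof sketch.* The agent plays the prover in a sum-check protocol for the claim that a sparse $n$-variable formula is unsatisfiable. Each round eliminates about $\log_2n$ variables. Thus $\ell\approx n/\log_2n$ rounds suffice, and $\ell^{\ell}=2^{(1+o(1))n}$, while the MDP has only $2^{o(n)}$ states.

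The challenges are placed at the far end of the window, so the agent sees one new challenge per step. The transition it is currently making cannot depend on them. We therefore ask the agent to *report* the challenges, and we audit its current reports at a random round.

The audit uses independent lottery tickets. Each ticket can be reached by some route unless a corresponding rule has been broken. A broken rule therefore costs the agent a ticket and slightly lowers its chance of winning. Repetition amplifies this gap to a constant. Appendix A.1 contains the proof. ∎

## 4 Near-optimal planning

### 4.1 Algorithm

Let $\ell\ge2$. For $\theta\in\Omega$ and $v\in\mathbb R^{\mathcal S}$, define
$$(B_\theta v)(s)=\max_a\big\{(1-\gamma)r(s,a)+\gamma v(\theta(s,a))\big\}.$$
For $f:\Omega^h\to\mathbb R^{\mathcal S}$ and $x=(\theta_1,\ldots,\theta_h)$, define
$$(\mathcal Bf)(x,\theta)=B_{\theta_1}\big(f(\theta_2,\ldots,\theta_h,\theta)\big),\qquad(\mathcal Uf)(x)=\mathbb E_{\Theta\sim L}\big[(\mathcal Bf)(x,\Theta)\big].$$
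Our target is the normalized continuation value $w^\star(x)(s)=(1-\gamma)\mathbb E_{\Theta\sim L}[V^\star_\ell(s,x,\Theta)]\in[0,1]$. By (1),
$$w^\star=\mathcal Uw^\star,\qquad Q^\star_\ell(s,c,a)=r(s,a)+\gamma V_{\max}\,w^\star(x)(\theta_0(s,a)).\tag{2}$$

**Multilevel backup.** A *ladder* is a finite sequence $\mathbf f=(f^0,f^1,\ldots)$ of functions $\Omega^h\to\mathbb R^{\mathcal S}$, with the convention $f^{-1}=0$. Higher levels will be more accurate. Fix integers $N_0\le N_1\le\cdots$. Given a dictionary $\Theta^1,\Theta^2,\ldots$ of i.i.d. tables with law $L$, define a new ladder of the same length by
$$(\widehat{\mathcal U}\mathbf f)^m(x)=B_{\theta_1}0+\sum_{j=0}^m\frac1{N_j}\sum_{i=1}^{N_j}\big(\mathcal Bf^{m-j}-\mathcal Bf^{m-j-1}\big)(x,\Theta^i).\tag{3}$$
Accurate levels are evaluated on few tables, and coarse levels on many.

**Blocks.** Each backup may multiply the errors by a constant. To keep these factors from accumulating, we group the backups into $K$ blocks of length $h$ and work with $G$ additional levels inside each block.

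Position $t\in[h]$ of block $k\in[K]$ has its own independent dictionary $(\Theta^i_{k,t})_i$, with backup $\widehat{\mathcal U}_{k,t}$. Starting from $w_0^n=0$, we define ladders $(w_k^0,\ldots,w_k^J)$. For each $n\in\{0,\ldots,J\}$ separately, set
$$\begin{aligned}f^m_{k,n,h}&=w_{k-1}^{\min(m,n)}&&(0\le m\le n+G),\\ \mathbf f_{k,n,t-1}&=\widehat{\mathcal U}_{k,t}\,\mathbf f_{k,n,t}&&(t=h,\ldots,1),\\ w_k^n&=f^{\,n+G}_{k,n,0}.\end{aligned}\tag{4}$$
The additional input levels are copies of $w^n_{k-1}$. Hence level $n$ of one block never asks for a level above $n$ of the preceding block.

**Offline phase.** The functions in (4) are defined on all of $\Omega^h$, but few of their values are needed. Give an index $i\ge1$ the weight $\omega(i)=\min\{j\ge0:i\le N_j\}$, and give a tuple of indices the sum of its weights. Let $\mathcal I_t(b)$ be the set of $t$-tuples of weight at most $b$, and write $\Theta_k^{\mathbf i}=(\Theta^{i_1}_{k,1},\ldots,\Theta^{i_h}_{k,h})$. Block $k$ reads only the array
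$$W_k=\big\{w_{k-1}^n(\Theta_k^{\mathbf i}):\ 0\le n\le J,\ \ \mathbf i\in\mathcal I_h(J+G-n)\big\}.$$

Given $W_k$ and a collection $X$ of elements of $\Omega^h$, the routine $\mathrm{Backward}(k,n,X)$ evaluates $w_k^n$ on $X$. For $t=h,\ldots,0$, it tabulates
$$f^m_{k,n,t}\big(\theta_{t+1},\ldots,\theta_h,\Theta^{i_1}_{k,1},\ldots,\Theta^{i_t}_{k,t}\big)\quad\text{whenever } m\ge0,\ \ m+\omega(i_1,\ldots,i_t)\le n+G.\tag{5}$$
It does so once for each suffix $(\theta_{t+1},\ldots,\theta_h)$ that occurs in $X$. Dictionary tables are addressed by their indices.

> **Algorithm 1: Multilevel-offline.** Run $R$ independent copies of the following.
> 1. Draw $N_{J+G}$ tables for each dictionary $(k,t)\in[K]\times[h]$, and set $W_1=0$.
> 2. For $k=1,\ldots,K-1$ and $n=0,\ldots,J$, compute level $n$ of $W_{k+1}$ by $\mathrm{Backward}\big(k,n,\{\Theta^{\mathbf i}_{k+1}:\mathbf i\in\mathcal I_h(J+G-n)\}\big)$.
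> 3. Store $W_K$ and the dictionaries of block $K$.

**Online phase.** The last block is applied to the window actually observed. This phase uses no randomness and breaks ties by a fixed rule, so the stored data define a deterministic stationary policy.

> **Algorithm 2: Multilevel-online.** Input: a state $s$ and a window $c=(\theta_0,x)$.
> 1. In each copy, compute $w_K^J(x)$ by $\mathrm{Backward}(K,J,\{x\})$.
> 2. Let $\widetilde w(x)$ be the coordinatewise median of these $R$ vectors.
> 3. Return an action maximizing $\widetilde Q(s,c,a)=r(s,a)+\gamma V_{\max}\,\widetilde w(x)(\theta_0(s,a))$.

### 4.2 Theoretical guarantees

**Theorem 2 (Fixed-parameter approximation scheme).** *There is an absolute constant $C_0$ with the following property. Let $\ell\ge2$, $\varepsilon,\delta\in(0,1)$ and $\kappa\in(0,1]$, and set*
$$\Phi=\big(C_0\kappa^{-7}\log_2(2|\mathcal A|)\big)^{\ell}\;|\mathcal S||\mathcal A|\Big(|\mathcal S||\mathcal A|+\ln\frac1\delta\Big)\Big(\frac{|\mathcal S|}{\varepsilon(1-\gamma)}\Big)^{\kappa}.$$
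*With the parameters in (7), Algorithms 1 and 2 produce a policy $\pi$ such that*
$$\mathbb P\Big(V^\pi_\ell(s,c)\ge V^\star_\ell(s,c)-\varepsilon V_{\max}\ \text{ for all }(s,c)\in\mathcal S\times\Omega^\ell\Big)\ge1-\delta.$$
*Preprocessing costs at most $\Phi\,\varepsilon^{-2}(1-\gamma)^{-7}$. The size of the stored policy and the cost of each decision are at most $\Phi\,\varepsilon^{-2}(1-\gamma)^{-4}$.*

For constant $\kappa$, the inequality $y^\ell\le\ell!\,e^y$ at $y=\kappa\ln(2|\mathcal A|)$ bounds the first factor of $\Phi$ by $\ell!\,2^{O(\ell)}|\mathcal A|^\kappa$. The running time is therefore $\ell^{(1+o(1))\ell}$ times a polynomial of fixed degree. By Theorem 1(b), the leading constant in the exponent is optimal under randomized SETH, both in $\ell^{\ell}$ and in $(\log|\mathcal A|)^\ell$.

With a bounded number of actions, the dependence on the depth is only $2^{O(\ell)}$. For fixed $\ell$, the choice $\kappa=1/\log_2(2|\mathcal S|V_{\max}/\varepsilon)$ gives the table in Section 1.

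*Proof sketch.* There are three steps.

(i) We measure errors in $L^p$, one state at a time, with $p$ of order $\log|\mathcal A|$. A maximum over actions then loses a factor of at most $2$. With $N_j$ of order $p\,2^{(2+O(\kappa))j}$, one backup multiplies the error bounds at all levels by at most $4$.

(ii) We compare $w_k^n$ with $\mathcal U^hw^n_{k-1}$ instead of with the true value. The error in this comparison is of order $4^h2^{-n-G}$, and $G$ is chosen to make it at most $(1-\gamma)2^{-n}$. The error inherited from $w^n_{k-1}$ passes only through the exact contraction $\mathcal U^h$. Level $n$ thus stays within $2^{-n}$ of exact value iteration, however many blocks are run. Taking medians makes the guarantee uniform over windows.

(iii) A window meets at most two consecutive blocks. Every term computed offline is consequently indexed by an $\ell$-tuple of weight at most $J+2G$. For constant $\kappa$, there are at most $(O(p))^\ell\,2^{(2+O(\kappa))(J+2G)}$ such tuples. Appendix A.2 contains the proof. ∎

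## 5 Conclusion

The look-ahead depth need not appear in the exponent of the model size, the accuracy, or the effective horizon. It contributes a separate factor, which is $\ell^{(1+o(1))\ell}$ in the worst case if randomized SETH holds. We have not shown that the remaining polynomial is optimal, and its degree in $(1-\gamma)^{-1}$ may well be reducible. We also leave open whether a deterministic planner can achieve a comparable cost.

## A Appendix

### A.1 Proof of Theorem 1

The reduction passes through an intermediate game. Notation introduced in this subsection is local to it.

**Definition 1 (Box game).** A $T$-round box game consists of:

- independent coins $\xi_1,\ldots,\xi_T$ with rational laws on finite sets $\Xi_1,\ldots,\Xi_T$;
- a layered directed graph with layers $U_0=\{u_0\},U_1,\ldots,U_T$, in which every node outside $U_T$ has a successor in the next layer;
- $Z\ge2$ *boxes* $U^z\times\Xi^z_1\times\cdots\times\Xi^z_T$, $z\in[Z]$, where $U^z\subseteq U_T$ and $\Xi_t^z\subseteq\Xi_t$.

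In round $t$, the player observes $\xi_t$ and then moves from $u_{t-1}$ to a successor $u_t$. The player loses if $(u_T,\xi_1,\ldots,\xi_T)$ lies in some box. The game is *safe* if some strategy never loses. It is *$\beta$-risky* if every strategy loses with probability at least $\beta$.

Write $\#\varphi$ for the number of satisfying assignments of a formula $\varphi$.

**Lemma 1 (From formulas to games).** *Fix integers $k,c\ge1$. Let $\varphi$ be a CNF on $n$ variables, with nonempty clauses of width at most $k$ and each variable in at most $c$ clauses. For an integer $1\le b\le n$, put $m=2^b$, $\nu=\lceil n/b\rceil$ and $d=cbm$, and let $q>2\nu d$ be prime. There is a box game with*
$$T=\nu+1+\lceil cn/m\rceil,\qquad Z=\nu q+2T,$$
*which is safe if $q$ divides $\#\varphi$ and $\frac1{8T}$-risky otherwise. It can be constructed in time $n^{O(1)}q^{O(bm)}$, where the constants depend on $k$ and $c$.*

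*Proof.* **Arithmetization.** Add unused variables until there are $\nu b$ of them. This multiplies $\#\varphi$ by a power of two, which does not affect divisibility by the odd prime $q$. Split the variables into $\nu$ chunks of size $b$, and identify the assignments of a chunk with $Y=\{0,\ldots,m-1\}\subseteq\mathbb F_q$.

Interpolate the indicator of each clause by a polynomial in $\mathbb F_q[X_1,\ldots,X_\nu]$ that involves only the chunks the clause touches, and has degree less than $m$ in each. Let $F$ be the product of these polynomials. A chunk touches at most $cb$ clauses, so $F$ has degree at most $d$ in each variable. Moreover, $\sum_{y\in Y^\nu}F(y)=\#\varphi$ in $\mathbb F_q$.

There are at most $cn$ clauses. Divide them into $E=\lceil cn/m\rceil$ groups of at most $m$ clauses each. This gives a factorization $F=F_1\cdots F_E$, where $F_e$ involves a set $I_e$ of at most $km$ chunks.

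**Coins.** Each $\xi_t$ contains an *alarm* $\chi_t\sim\mathrm{Bernoulli}(1/(2T))$. For $j\in[\nu]$, the coin $\xi_{j+1}$ also contains a uniform *challenge* $x_j\in\mathbb F_q$. All these variables are independent.

**Graph.** Below, $g_j$ ranges over univariate polynomials of degree at most $d$, and $\hat x_j,v,\rho,\rho'$ range over $\mathbb F_q$. The *active* nodes are $u_0$ and the following.

1. Layer $1$ has the nodes $g_1$. There is an edge from $u_0$ if $\sum_{y\in Y}g_1(y)=0$.
2. For $1\le j<\nu$, layer $j+1$ has the nodes $(\hat x_j,g_{j+1})$. There is an edge from a node holding $g_j$ if $\sum_{y\in Y}g_{j+1}(y)=g_j(\hat x_j)$.
3. Layer $\nu+1$ has the nodes $(\hat x_\nu,v,1)$. There is an edge from a node holding $g_\nu$ if $v=g_\nu(\hat x_\nu)$.
4. For $e\in[E]$, layer $\nu+1+e$ has the nodes $((\hat x_j)_{j\in I_e},v,\rho')$. There is an edge from a node $(\cdot,v,\rho)$ if $\rho'=\rho\,F_e((\hat x_j)_{j\in I_e})$. In the last layer we keep only the nodes with $\rho'=v$.

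A node containing a component $\hat x_j$ is said to *report* that value for challenge $j$.

In any round $t$, a player at an active node $u$ may instead *stop*. The player then follows a private chain of copies of $u$ through layers $t,\ldots,T$, each carrying the reports of $u$. In particular, every node outside $U_T$ has a successor. The final node determines the stopping round $\tau$, with $\tau=\infty$ if that node is active. The graph has $T^2q^{O(bm)}$ nodes and can be built in the stated time.

**Boxes.** Each of the following conditions defines a box.

- (B1) For $j\in[\nu]$ and $y\in\mathbb F_q$: the final node reports $y$ for challenge $j$, and $x_j\ne y$.
- (B2) For $t\in[T]$: $\tau=t$ and $\chi_t=0$.
- (B3) For $t\in[T]$: $\tau>t$ and $\chi_t=1$.

**Completeness.** Define
$$g^\star_j(X)=\sum_{y\in Y^{\nu-j}}F(x_1,\ldots,x_{j-1},X,y),$$
which is known in round $j$. Suppose that $q$ divides $\#\varphi$. The player uses the polynomials $g_j^\star$, reports every challenge truthfully, and stops at the first alarm. All the required edges exist, and the outcome lies in no box.

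**Soundness.** Suppose that $q$ does not divide $\#\varphi$. It suffices to consider a deterministic strategy. For each challenge vector $x$, consider its *quiet play*, in which all alarms are $0$. Call $x$ *good* if the quiet play never stops and all reports along it are truthful.

If $x$ is good, then $g_1\ne g_1^\star$, because their sums over $Y$ differ. Let $j$ be the largest index with $g_j\ne g^\star_j$. We claim that $g_j(x_j)=g_j^\star(x_j)$. If $j<\nu$, both sides equal $\sum_{y\in Y}g^\star_{j+1}(y)$. If $j=\nu$, both sides equal $F(x)$, by rules 3 and 4.

In the quiet play, $g_j$ and $g_j^\star$ are determined by $x_1,\ldots,x_{j-1}$, as is the event that $g_j$ is played. Two distinct polynomials of degree at most $d$ agree at a uniform point with probability at most $d/q$. A union bound over $j$ gives $\mathbb P(x\text{ is good})\le\nu d/q\le1/2$.

Now fix an $x$ that is not good. One of the following holds.

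- The quiet play stops. If all alarms are $0$, the player loses by (B2).
- The quiet play never stops and has a false report in layer $T$. If all alarms are $0$, the player loses by (B1).
- The quiet play never stops and has a false report in a layer $t<T$. If the first alarm occurs in round $t+1$, the player is at that same node when it occurs. Stopping loses by (B1), and continuing loses by (B3).

Each of these alarm events is independent of $x$ and has probability at least $\frac1{2T}(1-\frac1{2T})^T\ge\frac1{4T}$. The player therefore loses with probability at least $\frac1{8T}$. ∎

**Lemma 2 (From games to look-ahead).** *Given a $T$-round box game and rationals $\beta,\zeta\in(0,1/2)$, one can construct an MDP, a discount factor, a state $s_0$ and an integer $T_\star$. The construction time, $T_\star$ and $(1-\gamma)^{-1}$ are polynomial in the input length, $1/\beta$ and $1/\zeta$. The only rewarding state is an absorbing state $\mathsf{goal}$ with reward $1$, which can first be entered from $s_0$ only at time $T_\star$. With look-ahead depth $\ell=T+3$:*

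1. *If the game is safe, then $\mathbb E_C[V^\star_\ell(s_0,C)]\ge(1-2\zeta)V_{\max}$.*
2. *If the game is $\beta$-risky, then every policy reaches $\mathsf{goal}$ with probability at most $\zeta$.*

*Proof.* **MDP construction.** We first describe one *trial*, which lasts $2T+4$ steps. Times are counted from the start of the trial. Each choice listed below corresponds to exactly one action. All other actions lead to an absorbing sink.

1. At times $0,\ldots,T$, the agent walks through the game graph. From $u\in U_T$ it moves to a copy $\bar u$, reached at time $T+1$.
2. At $\bar u$, it may choose any $z$ with $u\notin U^z$ and follow a deterministic chain that reaches $\mathsf{ticket}_z$ at time $2T+3$. Alternatively, it may choose any $t\in[T]$ and follow a deterministic chain that reaches $\mathsf{coin}_t$ at time $T+1+t$.
3. The state $\mathsf{coin}_t$ has a single listed action, which leads to a state $(t,y)$ with probability $\mathbb P(\xi_t=y)$. From $(t,y)$, the agent may choose any $z$ with $y\notin\Xi^z_t$ and follow a deterministic chain that reaches $\mathsf{ticket}_z$ at time $2T+3$.
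4. The state $\mathsf{ticket}_z$ has a single listed action. It ends the trial, with a *win* with probability $1/Z$.

The states $\mathsf{coin}_t$ and $\mathsf{ticket}_z$ are shared by all routes of the trial. Put
$$p_0=1-(1-1/Z)^Z,\qquad\Delta=\frac{\beta}{3Z},\qquad M=\Big\lceil\frac2{\zeta\Delta^2}\Big\rceil.$$
The MDP runs $M$ trials in succession, recording the trial number and the number of wins in the state. The first trial starts at $s_0$. After the last trial, one more step leads to $\mathsf{goal}$ if there were at least $M(p_0-\Delta/2)$ wins, and to the sink otherwise. Set $T_\star=M(2T+4)+1$ and $\gamma=1-\zeta/T_\star$, so that $\gamma^{T_\star}\ge1-\zeta$. The size bounds are immediate.

**Information within a trial.** Consider a trial that starts at absolute time $t_0$. Let $\mathcal G$ be the $\sigma$-field generated by the agent's private randomness and the tables with index at most $t_0+\ell-2=t_0+T+1$. It determines the whole trajectory up to the state at time $t_0$. Condition on $\mathcal G$, and suppose that the agent is not in the sink.

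In the current copy of the trial, let $\xi_t$ be the outcome given by table $t_0+T+1+t$ at $\mathsf{coin}_t$. Say that ticket $z$ is *winning* if table $t_0+2T+3$ gives a win at $\mathsf{ticket}_z$. These are distinct table entries that do not belong to $\mathcal G$. They are therefore independent, with the prescribed laws, and independent of all other entries.

The move to $u_t$ is made at time $t_0+t-1$, when the last visible table has index $t_0+T+1+t$. The agent has then seen $\xi_1,\ldots,\xi_t$, but no later coin and no ticket outcome. Once the other table entries are fixed, its walk is thus a strategy of the box game. If the agent moves to the sink, we complete its walk arbitrarily, which only helps it. The ticket outcomes are independent of $(u_T,\xi_1,\ldots,\xi_T)$. Finally, by rules 2 and 3,
$$\mathsf{ticket}_z\text{ is reachable from }\bar u_T\iff(u_T,\xi_1,\ldots,\xi_T)\text{ is not in box }z.\tag{6}$$

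**Completeness.** Under a strategy that never loses, every ticket is reachable by (6). At time $t_0+T+1$, the window extends to table $t_0+2T+3$. The agent therefore sees all routes and all ticket outcomes, and wins whenever some ticket is winning. Conditionally on $\mathcal G$, this has probability $p_0$.

By the Azuma–Hoeffding inequality, the agent misses $\mathsf{goal}$ with probability at most $e^{-M\Delta^2/2}\le\zeta$. Its expected value is at least $(1-\zeta)\gamma^{T_\star}V_{\max}\ge(1-2\zeta)V_{\max}$.

**Soundness.** If the game is $\beta$-risky, then by (6) some ticket is unreachable with conditional probability at least $\beta$. With at most $Z-1$ reachable tickets, the chance that one of them is winning is at most
$$1-(1-1/Z)^{Z-1}=p_0-\frac1Z(1-1/Z)^{Z-1}\le p_0-\frac1{3Z}.$$
Each trial is therefore won with conditional probability at most $p_0-\Delta$. By the Azuma–Hoeffding inequality, $\mathsf{goal}$ is reached with probability at most $e^{-M\Delta^2/2}\le\zeta$. ∎

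**Proof of Theorem 1.** Suppose that an $\varepsilon$-accurate planner is given, and fix a rational $\zeta\in(0,(1-\varepsilon)/8]$. Let $\varphi$, $b$ and $q$ be as in Lemma 1, with $2^b\le n$. Apply Lemma 2 with $\beta=1/(8T)$, run the planner, and simulate its policy for $T_\star$ steps.

The value of a policy is at most $V_{\max}$ times its probability of reaching $\mathsf{goal}$. If $q$ divides $\#\varphi$, the experiment therefore reaches $\mathsf{goal}$ with probability at least $\frac12(1-2\zeta-\varepsilon)\ge3\zeta$. Otherwise it does so with probability at most $\zeta$. Hence $O(n)$ independent experiments decide whether $q$ divides $\#\varphi$, with error probability at most $4^{-n}$.

A positive integer at most $2^n$ has at most $n$ prime divisors. So $\varphi$ is unsatisfiable if and only if each of the first $n+1$ primes above $2\nu d$ divides $\#\varphi$. These primes are $n^{O(1)}$ by Chebyshev's estimate. Satisfiability of $\varphi$ thus reduces to $n^{O(1)}$ preprocessing calls, decisions and simulation steps, on instances with
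$$\ell=\lceil n/b\rceil+\lceil cn/2^b\rceil+4,\qquad\mathsf{size}=n^{O(b2^b)}.$$

(a) Satisfiability is NP-complete for $k=3$ and $c=4$ (Tovey, 1984). With $b=1$ we have $\mathsf{size}=n^{O(1)}$, so a planner running in time $\mathsf{size}^{O(1)}$ gives $\mathsf{NP}\subseteq\mathsf{BPP}$.

(b) For large $n$, take $b=\lfloor\log_2(n/\log_2^3n)\rfloor$. For any fixed $k$ and $c$,
$$\ell=(1+o(1))\frac n{\log_2n},\qquad\mathsf{size}=2^{O(n/\log n)},\qquad\ell+\log_2|\mathcal A|\le n.$$
A planner with the running time in (b) would therefore decide $\varphi$ in time $n^{(1-\alpha)\ell}2^{o(n)}=2^{(1-\alpha+o(1))n}$.

We now apply the sparsification lemma (Impagliazzo, Paturi and Zane, 2001), in the form stated by Impagliazzo and Paturi (2001). For every $k$ and $\lambda>0$, there is a $c$ with the following property. Any $n$-variable $k$-CNF can be rewritten, in time $2^{\lambda n}n^{O(1)}$, as a disjunction of at most $2^{\lambda n}$ $k$-CNFs, in each of which every variable occurs in at most $c$ clauses.

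Take $\lambda=\min\{\alpha,1-\alpha\}/4$ and test each formula of the disjunction. This solves $k$-SAT with bounded error in time $O(2^{(1-\alpha/2)n})$ for every $k$, contradicting randomized SETH. ∎

### A.2 Proof of Theorem 2

**Notation and conventions.** Put $H=V_{\max}$, $\sigma=\kappa/11$ and $\eta=\varepsilon(1-\gamma)/2$. The parameters are
$$\begin{gathered}p=\max\{2/\sigma,\ \log_2|\mathcal A|\},\qquad N_j=\big\lceil576\,p\,\sigma^{-2}\,2^{(2+\sigma)j}\big\rceil,\\ J=\lceil\log_2(4/\eta)\rceil,\qquad G=\big\lceil2h+1+\log_2(H|\mathcal S|^{1/p})\big\rceil,\qquad K=\lceil H\ln(4/\eta)\rceil,\\ R=\text{the least odd integer}\ge8\big(h|\mathcal S||\mathcal A|\ln|\mathcal S|+\ln(1/\delta)\big).\end{gathered}\tag{7}$$

Write $\|\cdot\|_p$ for the $L^p$ norm of a real random variable. For a random function $f:\Omega^h\to\mathbb R^{\mathcal S}$, define two norms:
$$[f]=\max_{x,s}\|f(x)(s)\|_p,\qquad\|f\|=\max_x\Big\|\max_s|f(x)(s)|\Big\|_p.$$
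Bounding a maximum of $p$-th powers by their sum gives
$$[f]\le\|f\|\le|\mathcal S|^{1/p}[f].\tag{8}$$

We use the Marcinkiewicz–Zygmund inequality in the following form. For i.i.d. real random variables $Y_1,\ldots,Y_N$ and $p\ge2$,
$$\Big\|\frac1N\sum_{i=1}^N(Y_i-\mathbb EY_i)\Big\|_p\le2\sqrt{p/N}\,\|Y_1\|_p.\tag{9}$$
To check the constant, symmetrize with independent signs $\epsilon_i$, which costs a factor $2$. Khintchine's inequality and Minkowski's inequality in $L^{p/2}$ then give $\|\sum_i\epsilon_iY_i\|_p\le\sqrt p\,\|(\sum_iY_i^2)^{1/2}\|_p\le\sqrt{pN}\,\|Y_1\|_p$.

**(i) One backup.**

**Lemma 3 (Lipschitz bounds).** *For random functions $f,g$ and deterministic $x,\theta,s$,*
$$\big\|(\mathcal Bf-\mathcal Bg)(x,\theta)(s)\big\|_p\le2[f-g],\qquad[\mathcal Uf-\mathcal Ug]\le2[f-g],\qquad\|\mathcal Uf-\mathcal Ug\|\le\gamma\|f-g\|.$$

*Proof.* Let $x'=(\theta_2,\ldots,\theta_h,\theta)$. Then
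$$\big|(\mathcal Bf-\mathcal Bg)(x,\theta)(s)\big|\le\gamma\max_a\big|(f-g)(x')(\theta_1(s,a))\big|.\tag{10}$$
The right side involves at most $|\mathcal A|$ deterministic coordinates. Its $L^p$ norm is thus at most $|\mathcal A|^{1/p}[f-g]\le2[f-g]$, which is the first bound. The second follows by averaging over $\theta$ and applying Minkowski's inequality.

By (10) we also have $\|(\mathcal Uf-\mathcal Ug)(x)\|_\infty\le\gamma\sum_\theta L(\theta)\|(f-g)(x')\|_\infty$. Minkowski's inequality now gives the third bound. ∎

**Lemma 4 (Error of a multilevel backup).** *Let $\mathbf f=(f^0,\ldots,f^n)$ and $g$ be random, and jointly independent of the dictionary of $\widehat{\mathcal U}$. Suppose that, for some $\mu\ge1$,*
$$[f^m-g]\le\mu2^{-m}\qquad(-1\le m\le n).\tag{11}$$
*Then the pair $(\widehat{\mathcal U}\mathbf f,\ \mathcal Ug)$ satisfies (11) with $4\mu$ in place of $\mu$.*

*Proof.* For $m=-1$, Lemma 3 gives $[\mathcal Ug]\le[\mathcal U0]+2[g]\le1+4\mu\le8\mu$, as required.

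Now fix $m\ge0$, $x$ and $s$. For $0\le j\le m$, put
$$Y_{j,i}=(\mathcal Bf^{m-j}-\mathcal Bf^{m-j-1})(x,\Theta^i)(s).$$
Given $\mathbf f$, these variables are i.i.d. in $i$, with mean $(\mathcal Uf^{m-j}-\mathcal Uf^{m-j-1})(x)(s)$. The means telescope in $j$, and $(\mathcal U0)(x)=B_{\theta_1}0$. Hence (3) gives
$$\big((\widehat{\mathcal U}\mathbf f)^m-\mathcal Uf^m\big)(x)(s)=\sum_{j=0}^m\frac1{N_j}\sum_{i=1}^{N_j}\big(Y_{j,i}-\mathbb E[Y_{j,i}\mid\mathbf f]\big).\tag{12}$$

Conditioning on $\Theta^i$, which is independent of $\mathbf f$, we obtain from Lemma 3 and (11) that
$$\|Y_{j,i}\|_p\le2[f^{m-j}-f^{m-j-1}]\le6\mu2^{j-m}.$$
Apply (9) conditionally on $\mathbf f$, raise to the power $p$, and take expectations. The $j$-th term of (12) then has $L^p$ norm at most
$$2\sqrt{p/N_j}\cdot6\mu2^{j-m}\le\frac\sigma2\,2^{-\sigma j/2}\,\mu2^{-m}.$$

For $\sigma\in(0,1]$, concavity gives $1-2^{-\sigma/2}\ge\sigma(1-2^{-1/2})\ge\sigma/4$. By the triangle inequality, which needs no independence between levels, (12) has $L^p$ norm at most $2\mu2^{-m}$. Adding the bound $[\mathcal Uf^m-\mathcal Ug]\le2\mu2^{-m}$ from Lemma 3 completes the proof. ∎

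**(ii) Arbitrarily many blocks.** Let $v_k=\mathcal U^{kh}0$. This function is deterministic, has coordinates in $[0,1]$, and satisfies $\|v_k-w^\star\|\le\gamma^{kh}$.

**Lemma 5 (Errors do not accumulate).** *For all $0\le k\le K$ and $0\le n\le J$, we have $\|w_k^n-v_k\|\le2^{-n}$.*

*Proof.* We use induction on $k$. The case $k=0$ is trivial. Assume the claim for $k-1$, fix $n$, and put $g=w^n_{k-1}$.

The pair $(\mathbf f_{k,n,h},g)$ satisfies (11) with $\mu=2$ at all levels up to $n+G$:

- For $m\ge n$, the difference is zero.
- For $0\le m<n$, the induction hypothesis gives $[w_{k-1}^m-g]\le2^{-m}+2^{-n}\le2\cdot2^{-m}$.
- For $m=-1$, we have $[g]\le[v_{k-1}]+2^{-n}\le2$.

The pair $(\mathbf f_{k,n,t},\mathcal U^{h-t}g)$ depends only on earlier blocks and on the dictionaries $(k,t')$ with $t'>t$. It is therefore independent of dictionary $(k,t)$. Applying Lemma 4 for $t=h,\ldots,1$ and reading level $n+G$ gives
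$$[w_k^n-\mathcal U^hg]\le2\cdot4^h\,2^{-n-G}.$$
By (8) and the choice of $G$, it follows that $\|w_k^n-\mathcal U^hg\|\le(1-\gamma)2^{-n}$.

Lemma 3 and the induction hypothesis give $\|\mathcal U^hg-v_k\|\le\gamma^h2^{-n}\le\gamma2^{-n}$. The last two bounds sum to $2^{-n}$. ∎

**(iii) Computation.**

**Lemma 6 (Size of the sparse grid).** *Let $\Gamma=2304\,p\,\sigma^{-3}$. For all $t\ge1$ and $b\ge0$, we have $|\mathcal I_t(b)|\le\Gamma^t\,2^{(2+2\sigma)b}$.*

*Proof.* Put $\lambda=2^{2+2\sigma}$. Every tuple $\mathbf i\in\mathcal I_t(b)$ satisfies $\lambda^{b-\omega(\mathbf i)}\ge1$, and at most $N_j$ indices have weight $j$. Therefore
$$|\mathcal I_t(b)|\le\lambda^b\Big(\sum_{j\ge0}N_j\lambda^{-j}\Big)^t\le\lambda^b\Big(\frac{1152\,p\,\sigma^{-2}}{1-2^{-\sigma}}\Big)^t.$$
The claim follows from $1-2^{-\sigma}\ge\sigma/2$. ∎

**Lemma 7 (Exact evaluation and its cost).** *For every $x\in\Omega^h$, each copy in Algorithm 2 returns exactly the vector $w_K^J(x)$ defined by (4). In each copy, one offline block costs*
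$$O\big(\ell^2(J+G)^3\,|\mathcal S||\mathcal A|\,|\mathcal I_\ell(J+2G)|\big).$$
*In each copy, the stored data and the cost of one query are both*
$$O\big(\ell^2(J+G)^2\,|\mathcal S||\mathcal A|\,|\mathcal I_\ell(J+G)|\big).$$

*Proof.* **Correctness.** At $t=h$, an entry of (5) equals $w_{k-1}^{\min(m,n)}(\Theta^{\mathbf i}_k)$, where
$$\omega(\mathbf i)\le n+G-m\le J+G-\min(m,n).$$
This entry is stored in $W_k$.

Next, consider an entry at position $t-1$, with level $m$ and indices $(i_1,\ldots,i_{t-1})$. Term $j$ of (3) drops the first table of its window and appends $\Theta_{k,t}^{i_t}$ with $\omega(i_t)\le j$. It reads levels $m'\le m-j$ at position $t$. Thus $m'+\omega(i_1,\ldots,i_t)\le n+G$, so the value read is either already tabulated or is the constant $f^{-1}=0$.

At $t=0$, the table contains $w_k^n(x)$ for every $x\in X$. Hence $\mathrm{Backward}$ is correct whenever $W_k$ is, and correctness of both algorithms follows by induction on $k$.

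**Cost.** Store the tables in trees indexed by tuples. Evaluating one summand of (3), including its look-ups, costs $O(\ell|\mathcal S||\mathcal A|)$.

Offline, fix $n,t,m,j$. A summand used at position $t-1$ is specified by two tuples:

- a suffix $(i'_t,\ldots,i'_h)$ of indices from block $k+1$, of weight at most $J+G-n$;
- indices $(i_1,\ldots,i_t)$ from block $k$, of weight at most $n+G$.

Together they form a tuple of length $h+1=\ell$ and weight at most $J+2G$. There are $O(\ell(J+G)^3)$ choices of $(n,t,m,j)$, which gives the offline bound.

Online, $n=J$ and there is one suffix for each $t$. For fixed $t,m,j$, there are at most $|\mathcal I_t(J+G)|\le|\mathcal I_\ell(J+G)|$ summands. This gives the query bound.

Finally, $W_K$ contains at most $(J+1)|\mathcal I_h(J+G)|$ vectors, and each dictionary contains $N_{J+G}=|\mathcal I_1(J+G)|$ tables. Sampling and storage therefore fit within the stated bounds. ∎

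**Conclusion.**

*Uniform accuracy.* By Lemma 5 and (7),
$$\|w_K^J-w^\star\|\le2^{-J}+\gamma^{Kh}\le\eta/2.$$
Fix $x\in\Omega^h$. By Markov's inequality, a given copy has $\|w_K^J(x)-w^\star(x)\|_\infty>\eta$ with probability at most $2^{-p}\le1/4$.

We now use the standard median argument (Jerrum et al., 1986). By Hoeffding's inequality, at least half of the copies fail at $x$ with probability at most $e^{-R/8}$. If fewer than half fail, then $\|\widetilde w(x)-w^\star(x)\|_\infty\le\eta$. There are $|\mathcal S|^{h|\mathcal S||\mathcal A|}$ choices of $x$, so the choice of $R$ makes this hold for all of them with probability at least $1-\delta$. On that event, (2) gives
$$\max_{s,c,a}\big|\widetilde Q(s,c,a)-Q^\star_\ell(s,c,a)\big|\le\eta V_{\max}.$$

*Policy loss.* The policy $\pi$ is greedy for $\widetilde Q$. Hence $Q^\star_\ell(s,c,\pi(s,c))\ge V^\star_\ell(s,c)-2\eta V_{\max}$ at every $(s,c)$. Subtracting the Bellman equation of $\pi$ gives
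$$\|V^\star_\ell-V^\pi_\ell\|_\infty\le2\eta V_{\max}+\gamma\|V^\star_\ell-V^\pi_\ell\|_\infty.$$
Therefore $\|V^\star_\ell-V^\pi_\ell\|_\infty\le2\eta V_{\max}/(1-\gamma)=\varepsilon V_{\max}$.

*Total cost.* Put $\Lambda=|\mathcal S|H/\varepsilon$. From (7), we have $2^J\le16H/\varepsilon$ and $2^G\le4^\ell H|\mathcal S|^{\sigma/2}$. Lemma 6 gives
$$|\mathcal I_\ell(J+2G)|\le2^{O(\ell)}\Gamma^\ell H^6\varepsilon^{-2}\Lambda^{6\sigma},\qquad|\mathcal I_\ell(J+G)|\le2^{O(\ell)}\Gamma^\ell H^4\varepsilon^{-2}\Lambda^{6\sigma}.$$
Since $\ln\Lambda\le\Lambda^\sigma/\sigma$, we also have
$$J+G=O(\ell\Lambda^\sigma/\sigma),\qquad K=O(H\Lambda^\sigma/\sigma),\qquad R=O\big(\ell\,(|\mathcal S||\mathcal A|+\ln(1/\delta))\,\Lambda^\sigma/\sigma\big).$$

Multiply the offline bound of Lemma 7 by $RK$, and its query and storage bounds by $R$. Medians take linear time and do not change the order. The total power of $\Lambda$ is at most $11\sigma=\kappa$. Finally, $p\le2\sigma^{-1}\log_2(2|\mathcal A|)$ and $\ell\ge2$ give
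$$\ell^6\,2^{O(\ell)}\,\sigma^{-5}\,\Gamma^\ell\le\big(C_0\kappa^{-7}\log_2(2|\mathcal A|)\big)^\ell$$
for an absolute constant $C_0$. These are the bounds in Theorem 2. ∎

**Remark 1 (Bit complexity).** For rational inputs, one backup multiplies a common denominator of the tabulated values by at most the product of the $N_j$ and the denominators of $\gamma$ and the rewards. It multiplies a bound on their magnitude by $O(J+G)$. There are $Kh$ successive backups, so all numbers have polynomially many bits, with a degree independent of $\ell$. Theorems 1 and 2 therefore match in the bit model as well.

## B Extension to noisy transition look-ahead

In the noisy model of Pla et al. (2026), the observed tables are i.i.d. with a law $\widetilde L$ on $\Omega$. Given the observed current table $\theta$, the successor of $(s,a)$ has the posterior law $\widetilde P(\cdot\mid s,a,\theta(s,a))$.

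**Corollary 1.** *Suppose that the entries of a table with law $\widetilde L$ can be sampled, and $\widetilde P$ evaluated, at unit cost. Then Theorem 2 holds in the noisy model, with an additional factor $|\mathcal S|$ in the running times.*

*Proof.* Replace $L$ by $\widetilde L$. In $B_\theta$ and in the action scores, replace each evaluation $v(\theta(s,a))$ by $\sum_{s'}\widetilde P(s'\mid s,a,\theta(s,a))\,v(s')$. The noisy Bellman equations then take the form (2).

The right side of (10) becomes a maximum of $|\mathcal A|$ deterministic convex combinations of coordinates. By Minkowski's inequality, each combination has $L^p$ norm at most $[f-g]$, and each is bounded pointwise by the supremum norm. Lemma 3 therefore still holds. The rest of the accuracy analysis uses only Lemma 3 and the fact that $B_\theta$ preserves $[0,1]^{\mathcal S}$. One application of $B_\theta$ now costs $O(|\mathcal S|^2|\mathcal A|)$, which accounts for the additional factor. ∎
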